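# SUBDIFFERENTIABILITY OF VECTOR FUNCTIONS AND THE CONVERSE OF FEL'DMAN'S THEOREM

Claude

*Autonomous unpublished manuscript*

By a theorem of Fel'dman, convex functions with values in a chain complete ordered vector space have subgradients at all core points of their domains. This paper settles the converse for Archimedean ranges. In Section 2 we disprove it, with an ordered Banach space in which such subgradients always exist although only norm convergent increasing nets have suprema. In Section 3 we show that interpolation between chains is necessary but not sufficient. In Section 4 we prove the correct converse: an Archimedean space is chain complete if and only if subgradients can be chosen additively, and it is enough to respect one relation $p_1+p_2=p_3+p_4$ at a time between sublinear operators. In Section 5 we prove that, for an Archimedean range with an order unit, the universal existence of linear minorants of sublinear operators, of ε-subgradients at core points, and of exact subgradients at core points are equivalent.

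**1. Preliminaries.** Vector spaces are real. The space $Z$ is ordered by a convex, pointed cone $Z_+$, and no lattice structure is assumed. A chain is a nonempty, totally ordered set. For $A,B\subset Z$, the notation $A\le B$ means that $a\le b$ for all $a\in A$, $b\in B$.

**Definition 1.1.**

1. $Z$ is *Archimedean* if $nz\le v$ for all $n\ge1$ implies $z\le0$.
2. $Z$ is *chain complete* if every chain which is bounded above has a supremum.
3. $Z$ has *chain interpolation* if for any chains $A\le B$ there is $c\in Z$ with $A\le c\le B$.
4. An element $e\in Z_+$ is an *order unit* if each $z\in Z$ satisfies $z\le te$ for some $t>0$.

A closed cone in a topological vector space gives an Archimedean order, and its interior points are order units. If $Z$ is Archimedean with order unit $e$, then $\|z\|_e=\inf\{t>0\mid -te\le z\le te\}$ is a norm for which $Z_+$ is closed.

Let $X$ be a vector space and $L(X,Z)$ the space of linear operators from $X$ to $Z$. Sublinear operators $p:X\to Z$ are finite everywhere. For a convex function $f:X\to Z\cup\{+\infty\}$, we call $x_0$ a *core point* if $\operatorname{dom}f-x_0$ is absorbing.

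**Definition 1.2.** For $x_0\in\operatorname{dom}f$ and $\varepsilon\in Z_+$, put
$$\partial^\varepsilon_\le f(x_0)=\{T\in L(X,Z)\mid Th\le f(x_0+h)-f(x_0)+\varepsilon,\ \forall h\in X\},$$
and $\partial_\le f(x_0)=\partial^0_\le f(x_0)$. We say that $Z$ has the *subgradient property* if $\partial_\le f(x_0)\neq\emptyset$ for every $X$, every convex $f$ and every core point $x_0$.

For sublinear $p$, the set $\partial_\le p(0)$ consists of the linear minorants of $p$.

**Remark 1.1.** Suppose that $X$ and $Z$ are locally convex, $Z_+$ is normal, and $f$ is finite near $x_0$ and continuous at $x_0$. Then each $T\in\partial_\le f(x_0)$ is continuous, since for $h$ near $0$
$$f(x_0)-f(x_0-h)\le Th\le f(x_0+h)-f(x_0).$$

The existence theorems of Valadier [11] for subgradients and of Stamate [9, Proposition 2.1] for ε-subgradients assume an order complete range. By Bonnice and Silverman [2] and To [10], this hypothesis is necessary for the Hahn–Banach extension theorem. Subgradients need less. Zowe [12] and Borwein [3] obtained them under conditions involving the domain space. The following result of Fel'dman [5], developed for convex operators by Borwein [4], involves only the range.

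**Theorem 1.1.** [5], [4] *Every chain complete ordered vector space has the subgradient property.*

We recall the argument. The directional derivative
$$f'(x_0;h)=\inf_{t>0}\frac{f(x_0+th)-f(x_0)}{t}$$
exists and is sublinear in $h$. By Zorn's lemma it dominates a minimal sublinear operator $q$. For each $y$, the operator $x\mapsto\inf_{t\ge0}\,(q(x+ty)-tq(y))$ is sublinear and lies below $q$, so it equals $q$. Taking $t=1$ shows that $q$ is additive, hence linear.

Németh [7] characterized the ranges in which the directional minorants used in this method exist. Some hypothesis on the range is needed even for sublinear operators; see Linke [6]. We know of no earlier answer to the question whether, for Archimedean spaces, the subgradient property itself implies chain completeness.

**Remark 1.2.** Without the Archimedean axiom the question is degenerate. The plane with the cone $\{(s,t)\mid s>0\}\cup\{0\}$ is not chain complete. Yet a convex $f=(f_1,f_2)$ is supported at a core point as follows: support $f_1$ by an affine function, note that $f_2$ is affine on the contact set, and extend it affinely from that set.

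**2. Subdifferentials without chain completeness.** The spaces in our examples are closed spaces of bounded functions which contain the constants, with the uniform norm and the pointwise order. Their cones are therefore closed and normal, with nonempty interior.

We identify $\ell_\infty$ with $C(\beta\mathbb N)$. The next space is obtained by making each point of $\beta\mathbb N$ the midpoint of two new points. This device goes back to examples of Bishop and de Leeuw [1] in Choquet theory.

**Theorem 2.1.** *The ordered Banach space*
$$Z_1=\{(s,t)\in\ell_\infty(\beta\mathbb N)\times\ell_\infty(\beta\mathbb N)\mid s+t\in C(\beta\mathbb N)\}$$
*has the subgradient property. An increasing net has a supremum in $Z_1$ only if it converges in norm. In particular, $Z_1$ is not chain complete, even for sequences.*

**Proof.** Let $f=(f_1,f_2)$ be convex and let $x_0$ be a core point. The convex function $f_1+f_2$ takes its finite values in the order complete space $C(\beta\mathbb N)$, so it has a subgradient $G$ at $x_0$.

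Fix $k\in\beta\mathbb N$. The functional $h\mapsto(Gh)(k)$ is a subgradient of the sum of the real convex functions $f_1(\cdot)(k)$ and $f_2(\cdot)(k)$. By the scalar sum rule at a common core point,
$$(Gh)(k)=T_{1,k}h+T_{2,k}h,$$
where $T_{j,k}$ is a subgradient of $f_j(\cdot)(k)$ at $x_0$. If $\tau>0$ and $x_0\pm\tau h\in\operatorname{dom}f$, then
$$(f_j(x_0)-f_j(x_0-\tau h))(k)\le\tau T_{j,k}h\le(f_j(x_0+\tau h)-f_j(x_0))(k).$$
Thus $T_jh=(T_{j,k}h)_k$ is a bounded function of $k$. Since $T_1h+T_2h=Gh$ is continuous, the operator $(T_1,T_2)$ maps $X$ into $Z_1$ and belongs to $\partial_\le f(x_0)$.

Now let an increasing net $(s_i,t_i)$ have supremum $(s,t)$ in $Z_1$. Let $s_\infty\le s$ be the pointwise limit of $s_i$. The pair $(s_\infty,\,s+t-s_\infty)$ lies in $Z_1$ and is an upper bound of the net, so $s=s_\infty$. In the same way, $t_i\to t$ pointwise. By Dini's theorem, $s_i+t_i\to s+t$ uniformly. Both $s-s_i$ and $t-t_i$ are nonnegative, so both tend uniformly to $0$.

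Finally, let $\chi_n$ be the indicator of $\{1,\dots,n\}$. The sequence $(\chi_n,\chi_n)$ is increasing, bounded above and not norm convergent. □

**Corollary 2.1.** *There is a continuous convex function $f:\mathbb R\to Z_1$ which has subgradients everywhere, while the infimum defining $f'(0;1)$ does not exist.*

**Proof.** Take $f=(g,g)$, with $g(x)=((x-1/n)^+)_n\in\ell_\infty$. As $t\downarrow0$, the quotients $g(t)/t$ have norm $1$ and decrease to $0$ at each point of $\mathbb N$. They do not converge in norm, and Theorem 2.1 applies. □

**Remark 2.1.** A hyperplane of $\ell_\infty$ already disproves the converse of Theorem 1.1. Let $\operatorname{Lim}$ be the limit along a free ultrafilter on $\mathbb N$. By the same proof,
$$\{(z,s,t)\in\ell_\infty\times\mathbb R^2\mid s+t=2\operatorname{Lim}z\}$$
has the subgradient property. The sequence $(\chi_n,0,0)$ has the upper bounds $(\mathbf 1,2,0)$ and $(\mathbf 1,0,2)$, and no upper bound lies below both.

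**3. Subdifferentials via interpolation.** We now show that a weaker form of completeness is necessary. The diagonal argument in the next lemma is an elementary case of the reasoning used in Shelah's black boxes [8].

**Lemma 3.1.** *Let $I$ and $M$ be nonempty sets. There are a set $\Gamma$ and a labelling of its two-element subsets by elements of $I$ with the following property. Every map $\varphi:\Gamma\to M$ has a fibre which contains, for each $i\in I$, an infinite set all of whose pairs have label $i$.*

**Proof.** Well-order $I$, choose a set $K$ with $|K|>\max(|M|,\aleph_0)$, and put $\Gamma=K^I$. Label a pair by the first index at which its members differ.

Suppose that no fibre of $\varphi$ has the stated property. For each $z\in M$, choose an index $i(z)$ at which it fails for $\varphi^{-1}(z)$. We define $\eta\in\Gamma$ by recursion. Assume that $\eta(j)$ is known for $j<i$. Whenever $i(z)=i$, the set
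$$K_z=\{\xi(i)\mid\varphi(\xi)=z,\ \xi(j)=\eta(j)\ \text{for all }j<i\}$$
is finite. Otherwise, choosing one $\xi$ for each value would give an infinite subset of $\varphi^{-1}(z)$ with all pairs labelled $i$. We can therefore choose $\eta(i)$ outside all the sets $K_z$ with $i(z)=i$.

For $z=\varphi(\eta)$, the definition of $K_z$ gives $\eta(i(z))\in K_z$, a contradiction. □

**Theorem 3.1.** *Let $Z$ be Archimedean. If every sublinear operator with values in $Z$ has a linear minorant, then $Z$ has chain interpolation.*

**Proof.** Let $A\le B$ be chains. By discarding elements, we may suppose that $A$ has a least element $a_0$ and $B$ has a greatest element $b_0$. Apply Lemma 3.1 with $M=Z$ and with $I$ the disjoint union of $A$ and $B$.

Let $Y$ be the space of finitely supported real functions on $\Gamma$, and put $N^\pm(y)=\sum_\eta y_\eta^\pm$. For $b\in B$ and $a\in A$, define
$$g_b(y)=\max\Big\{\sum_{\eta\in E}y_\eta\ \Big|\ \text{no pair in }E\text{ has a label }b'\in B\text{ with }b'<b\Big\},$$
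$$h_a(y)=\max\Big\{-\sum_{\eta\in E}y_\eta\ \Big|\ \text{no pair in }E\text{ has a label }a'\in A\text{ with }a'>a\Big\}.$$
Here $E$ runs over the finite subsets of $\Gamma$, including the empty set. These functions are sublinear, and it suffices to take $E\subset\operatorname{supp}y$.

Given $y$, choose finite chains $b_0>\dots>b_m$ in $B$ and $a_0<\dots<a_l$ in $A$ which contain the labels of all pairs in $\operatorname{supp}y$. Put
$$
\begin{aligned}
p(y)={}&N^+(y)b_m-N^-(y)a_l\\
&+\sum_{j<m}g_{b_j}(y)(b_j-b_{j+1})+\sum_{j<l}h_{a_j}(y)(a_{j+1}-a_j).
\end{aligned}\tag{1}
$$

This value does not depend on the finite chains. If we insert $b$ with $b_j>b>b_{j+1}$, then $g_b(y)=g_{b_j}(y)$, so (1) is unchanged. If we append $b<b_m$, it is unchanged because $g_{b_m}(y)=N^+(y)$. The same holds for $A$, and any two choices have a common refinement.

We may thus use the same finite chains for $y$, $y'$ and $y+y'$. For fixed chains, the two sums in (1) are sublinear, and so is
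$$N^+(y)b_m-N^-(y)a_l=\Big(\sum_\eta y_\eta\Big)a_l+N^+(y)(b_m-a_l).$$
Hence $p:Y\to Z$ is sublinear.

Let $T\le p$ be linear. Apply the lemma to $\varphi(\eta)=T(\mathbf 1_{\{\eta\}})$, and let $c$ be the value of $\varphi$ on the resulting fibre. For $b\in B$ and $n\ge1$, this fibre contains a set $E$ of $n$ points with all pairs labelled $b$. By (1),
$$nc=T(\mathbf 1_E)\le p(\mathbf 1_E)=nb+(b_0-b).$$
Since $Z$ is Archimedean, $c\le b$. Sets with all pairs labelled $a\in A$ similarly give
$$-nc\le p(-\mathbf 1_E)=-na+(a-a_0),$$
so $a\le c$. □

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1:*

1. *every upper bound of a chain dominates a minimal upper bound of that chain;*
2. *if $e$ is an order unit, then $(Z,\|\cdot\|_e)$ is complete.*

**Proof.** 1. Let $V$ be the set of upper bounds of a chain. By chain interpolation, each chain in $V$ has a lower bound in $V$, so Zorn's lemma applies.

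2. Suppose that $\|z_{n+1}-z_n\|_e\le2^{-n-1}$. An element between the chains $(z_n-2^{-n}e)$ and $(z_n+2^{-n}e)$ is the limit of $(z_n)$. □

For a convex function of one real variable, the left and right difference quotients at a core point form two chains. Chain interpolation then gives a subgradient. This fails for two variables, even under a stronger interpolation hypothesis.

**Theorem 3.2.** *There is a closed subspace $Z_2$ of finite codimension in $\ell_\infty$, containing the constants, such that:*

1. *if $A\le B$ are nonempty subsets of $Z_2$, with $A$ directed upwards and $B$ directed downwards, then $A\le c\le B$ for some $c\in Z_2$;*
2. *some continuous convex function $f:\mathbb R^2\to Z_2$ has no subgradient at $0$.*

**Proof.** Let $\mathcal M$ be the space of $3\times3$ matrices of the form $m_{ij}=\alpha_i+\beta_j$. With $\operatorname{Lim}$ as in Remark 2.1, put
$$Z_2=\{(z_1,z_2,z_3,m)\in(\ell_\infty)^3\times\mathcal M\mid m_{kk}=\operatorname{Lim}z_k,\ k=1,2,3\}.$$
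This is a closed subspace of finite codimension in $(\ell_\infty)^3\times\mathbb R^9\cong\ell_\infty$, and it contains the constants.

1. Let $z_k\in\ell_\infty$ be the coordinatewise supremum of the $k$-th components of $A$. By directedness, the matrix components of $A$ and $B$ converge to matrices $m^-\le m^+$ in $\mathcal M$. Positivity of $\operatorname{Lim}$ gives
$$m^-_{kk}\le\operatorname{Lim}z_k\le m^+_{kk}.$$
Write $m^+_{ij}-m^-_{ij}=\alpha_i+\beta_j$ with $\min_i\alpha_i=0$. Then all $\alpha_i$ and $\beta_j$ are nonnegative. Choose $\theta_k\in[0,1]$ with $\operatorname{Lim}z_k=m^-_{kk}+\theta_k(\alpha_k+\beta_k)$, and set
$$m_{ij}=m^-_{ij}+\theta_i\alpha_i+\theta_j\beta_j.$$
The element $(z_1,z_2,z_3,m)$ belongs to $Z_2$ and lies between $A$ and $B$.

2. Let $\nu_1,\nu_2,\nu_3$ be Euclidean unit vectors in $\mathbb R^2$ with sum $0$. Put
$$a_k(x)=(|x|-3\langle\nu_k,x\rangle)^+,\qquad C_k=\{x\mid a_k(x)=0\}.$$
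If $\{i,j,k\}=\{1,2,3\}$, then $-\nu_k$ is an interior point of $C_i\cap C_j$. On the other hand, $C_1\cap C_2\cap C_3=\{0\}$. Thus $C_1\cap C_2$ and $C_1\cap C_3$ meet the unit circle in disjoint compact sets.

Fix a linear functional $u\ne0$. Choose a positively homogeneous function $q$, of class $C^2$ off the origin, which equals $0$ near the first of these compact sets and equals $u$ near the second. For small $\delta>0$, both functions $|x|\pm\delta q(x)$ are convex. Indeed, in polar coordinates, a function $r\psi(\vartheta)$ with $\psi$ of class $C^2$ is convex when $\psi+\psi''\ge0$. Put
$$t_1=\delta q,\qquad t_2=t_3=0,\qquad f_{ij}=a_i+a_j+t_i-t_j.$$

Each $f_{ij}$ is convex. Only $a_1+a_k\pm\delta q$, for $k=2,3$, needs checking. Near a point outside $C_1\cap C_k$, one of $a_1,a_k$ equals $|x|$ minus a linear function, so the sum is convex there. Near a nonzero point of $C_1\cap C_k$, the function $q$ is linear. The sum is therefore convex on every line missing the origin, and by continuity on every line.

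Let $z_k(x)=((2a_k(x)-1/n)^+)_n$. Then $f=(z_1,z_2,z_3,(f_{ij}))$ is a continuous convex function into $Z_2$, and $f(0)=0$.

Suppose that $(G_1,G_2,G_3,(T_{ij}))\in\partial_\le f(0)$. Every coordinate of $z_k$ vanishes near $0$, so $G_k=0$ and hence $T_{kk}=0$. The form of the matrices in $\mathcal M$ now gives
$$T_{ji}=-T_{ij},\qquad T_{13}=T_{12}+T_{23}.$$
On $C_i\cap C_j$, the inequalities $T_{ij}\le f_{ij}$ and $T_{ji}\le f_{ji}$ force $T_{ij}=t_i-t_j$. These sets have interior points, so $T_{12}=T_{23}=0$ and $T_{13}=\delta u\ne0$. This is a contradiction. □

Among Archimedean spaces, the subgradient property thus lies strictly between chain completeness and chain interpolation.

**4. Chain completeness via additive subgradients.** By Corollary 3.1, what separates the subgradient property from chain completeness is the uniqueness of minimal upper bounds of chains. The next theorem identifies the analytic meaning of this uniqueness.

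**Theorem 4.1.** *For an Archimedean ordered vector space $Z$, the following are equivalent:*

1. *$Z$ is chain complete.*
2. *For every $X$ and $x_0\in X$, one can assign a subgradient $\sigma(f)\in\partial_\le f(x_0)$ to each convex $f:X\to Z\cup\{+\infty\}$ having $x_0$ as a core point, so that $\sigma(f+g)=\sigma(f)+\sigma(g)$.*
3. *For every $X$ and all sublinear $p_1,\dots,p_4:X\to Z$ with $p_1+p_2=p_3+p_4$,*
$$\big(\partial_\le p_1(0)+\partial_\le p_2(0)\big)\cap\big(\partial_\le p_3(0)+\partial_\le p_4(0)\big)\ne\emptyset.$$

**Proof.** $1\Rightarrow2$. Let $\mathcal C$ be the set of convex functions in statement 2, which is closed under addition. Let $W$ be the vector space of additive maps $\mathcal C\to Z$, ordered pointwise. The pointwise supremum of an upper bounded chain of additive maps is additive, so $W$ is chain complete.

The directional derivative $f'(x_0;h)$ is additive in $f$ and sublinear in $h$. Hence $P(h)(f)=f'(x_0;h)$ defines a sublinear operator $P:X\to W$. By Theorem 1.1 it has a linear minorant $T$. The formula $\sigma(f)h=(Th)(f)$ gives the required choice.

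$2\Rightarrow3$. Take $x_0=0$. Then $\sigma(p_1)+\sigma(p_2)=\sigma(p_3)+\sigma(p_4)$.

$3\Rightarrow1$. Consider the Archimedean space
$$Z^\square=\{(z_1,z_2,z_3,z_4)\in Z^4\mid z_1+z_2=z_3+z_4\},$$
ordered coordinatewise. Statement 3 says that every sublinear operator into $Z^\square$ has a linear minorant. Taking four equal operators shows that the same holds for $Z$. Thus Theorem 3.1 and Corollary 3.1 apply to both spaces.

Let $A\subset Z$ be a chain which is bounded above, and let $v,w$ be minimal upper bounds of $A$. In $Z^\square$ we have two chains
$$\{(a,0,a,0)\mid a\in A\}\ \le\ \{(v,\,w-a,\,w,\,v-a)\mid a\in A\}.$$
Choose $(c_1,c_2,c_3,c_4)\in Z^\square$ between them. Both $c_1$ and $v-c_4$ are upper bounds of $A$ lying below $v$. Minimality gives $c_1=v$ and $c_4=0$. In the same way, $c_3=w$ and $c_2=0$. The relation $c_1+c_2=c_3+c_4$ now reads $v=w$.

Thus $A$ has at most one minimal upper bound. By Corollary 3.1, such a bound exists and every upper bound dominates it. It is the supremum of $A$. □

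**5. ε-subdifferentials via sublinear operators.** Stamate [9, Proposition 2.6] expresses the subdifferential as an intersection of ε-subdifferentials. For an individual function this intersection may be empty, even if ε-subgradients exist for all $\varepsilon\in\operatorname{Int}Z_+$. The function $f:\mathbb R\to C[-1,1]$ given by $f(x)(t)=|x-t|$ shows this at $0$. The situation changes when all domain spaces are allowed.

Given $X$, fix a set $\Gamma$ with $|\Gamma|>\max(|L(X,Z)|,\aleph_0)$. Let $X^{(\Gamma)}$ be the space of finitely supported families $y=(y_\gamma)$ in $X$. A linear operator $T:X^{(\Gamma)}\to Z$ has the form $Ty=\sum_\gamma T_\gamma y_\gamma$. By cardinality,
$$\text{some }S\in L(X,Z)\text{ equals }T_\gamma\text{ for infinitely many }\gamma.\tag{2}$$

**Proposition 5.1.** *Let $Z$ be Archimedean. Suppose that every convex function into $Z\cup\{+\infty\}$ has, at each core point, an ε-subgradient for some $\varepsilon\in Z_+$. Then $Z$ has the subgradient property.*

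**Proof.** Let $f$ be convex. We may assume that the core point is $0$ and that $f(0)=0$. The convex function $y\mapsto\sum_\gamma f(y_\gamma)$ on $X^{(\Gamma)}$ also has $0$ as a core point. Take an ε-subgradient $T$ there, and $S$ as in (2). Placing $x$ in $n$ of the corresponding coordinates gives $nSx\le nf(x)+\varepsilon$. Hence $Sx\le f(x)$. □

Passing from sublinear operators to convex functions is harder. The usual route is through the directional derivative, which by Corollary 2.1 need not exist. We use instead a logarithmic mean of difference quotients, with the scale chosen by a Luxemburg norm.

**Theorem 5.1.** *Let $Z$ be Archimedean, with an order unit $e$. The following are equivalent:*

1. *Every sublinear operator with values in $Z$ has a linear minorant.*
2. *Every convex function into $Z\cup\{+\infty\}$ has, at each core point, an ε-subgradient for some $\varepsilon\in Z_+$.*
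3. *$Z$ has the subgradient property.*

**Proof.** Statement 3 implies the other two, and $2\Rightarrow3$ is Proposition 5.1. Assume 1. By Corollary 3.1, $(Z,\|\cdot\|_e)$ is a Banach space with a closed cone. Integrals and derivatives are taken in this space.

Let $f$ be convex, with core point $0$ and $f(0)=0$. Rescale a Hamel basis $(x_j)$ of $X$ so that $f(\pm2x_j)\le2e$, and let $\|\cdot\|$ be the $\ell_1$-norm for this basis. Convexity gives
$$-\|x\|e\le f(x)\le\|x\|e\qquad(\|x\|\le2).$$
As in the scalar case, it follows that $f$ is Lipschitz on the unit ball. On the cone $\{\|x\|\le\tau\}$, put $F(x,\tau)=\tau f(x/\tau)$, with $F(0,0)=0$. Then $F$ is subadditive, positively homogeneous and nonincreasing in $\tau$, and
$$-\|x\|e\le F(x,\tau)\le\|x\|e.\tag{3}$$

*Step 1: averaging over scales.* For $0<s<1$, let
$$\omega(s)=\frac1{\log(1/s)},\qquad\Phi(s)=s\,\omega(s),$$
and put $\Phi(0)=0$. Since $\Phi'=\omega+\omega^2$ is positive and increasing, $\Phi$ is a convex increasing bijection of $[0,1)$ onto $[0,\infty)$. Also, $\Phi(s)\le1/4$ implies $s<1/3$, and hence $\omega(s)<1$.

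For $\|x\|\le r<\lambda$, define
$$H(x,r,\lambda)=\int_0^1F(x,r^\theta\lambda^{1-\theta})\,d\theta,\qquad G(x,r,\lambda)=H(x,r,\lambda)+2\lambda\Phi(r/\lambda)e.$$
The function $r^\theta\lambda^{1-\theta}$ is superadditive and positively homogeneous in $(r,\lambda)$. Since $F$ is nonincreasing in $\tau$, it follows that $H$ is subadditive and positively homogeneous. By the convexity of $\Phi$, so is $G$.

For $r>0$ and $s=r/\lambda$, a change of variable gives
$$H(x,r,\lambda)=\omega(s)\int_r^\lambda F(x,\tau)\,\frac{d\tau}{\tau}.\tag{4}$$
Differentiating and using (3), we obtain
$$\frac{\partial H}{\partial r}=\frac{\omega(s)}r\big(H-F(x,r)\big)\ge-2\omega(s)e,$$
$$\frac{\partial H}{\partial\lambda}=\frac{\omega(s)}\lambda\big(F(x,\lambda)-H\big)\ge-2\Phi(s)e.$$
The derivatives of $\lambda\Phi(r/\lambda)$ in $r$ and $\lambda$ are $\omega(s)+\omega(s)^2$ and $-\Phi(s)\omega(s)$. Therefore, when $\Phi(s)\le1/4$,
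$$\frac{\partial G}{\partial r}\ge0,\qquad\frac{\partial G}{\partial\lambda}\ge-4\Phi(s)e.\tag{5}$$
For $x=0$ we have $G=2\lambda\Phi(r/\lambda)e$, so monotonicity in $r$ extends to $r=0$, where $G$ vanishes.

*Step 2: a sublinear operator on $X^{(\Gamma)}$.* Let $\mathcal K$ consist of the triples $(y,r,\lambda)\in X^{(\Gamma)}\times\mathbb R^{(\Gamma)}\times(0,\infty)$ such that
$$\|y_\gamma\|\le r_\gamma<\lambda\quad\text{for all }\gamma,\qquad\sum_\gamma\Phi(r_\gamma/\lambda)\le\frac14.$$
Since $\Phi$ is convex, $\mathcal K$ is closed under addition and under multiplication by positive scalars. The function
$$R(y,r,\lambda)=\sum_\gamma G(y_\gamma,r_\gamma,\lambda)+\lambda e$$
is subadditive and positively homogeneous on $\mathcal K$. By (5), it is nondecreasing there in each $r_\gamma$ and in $\lambda$.

For $y\ne0$, let $\lambda(y)>\max_\gamma\|y_\gamma\|$ be the unique solution of $\sum_\gamma\Phi(\|y_\gamma\|/\lambda)=1/4$. Put
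$$p(y)=R\big(y,(\|y_\gamma\|)_\gamma,\lambda(y)\big),\qquad p(0)=0.$$
We claim that
$$p(y)\le R(y,r,\lambda)\qquad\text{for all }(y,r,\lambda)\in\mathcal K.\tag{6}$$
For $y=0$ the right side is positive. For $y\neq0$, first lower each $r_\gamma$ to $\|y_\gamma\|$, and then lower $\lambda$ to $\lambda(y)$. These operations stay in $\mathcal K$ and do not increase $R$, which proves (6).

Apply (6) to the sum of the triples defining $p(y)$ and $p(y')$. This gives $p(y+y')\le p(y)+p(y')$. Positive homogeneity is clear, so $p$ is sublinear.

*Step 3: the subgradient.* Let $T\le p$ be linear and take $S$ as in (2). Fix $x\ne0$. Let $y$ have $x$ in $n$ coordinates for which $T_\gamma=S$, and $0$ elsewhere. Define $s_n$ by $n\Phi(s_n)=1/4$. Then $s_n\to0$, and $\lambda_n=\lambda(y)$ satisfies
$$\lambda_n=\frac{\|x\|}{s_n}\to\infty,\qquad\frac{\lambda_n}{n}=4\|x\|\omega(s_n).$$
The inequality $Ty\le p(y)$ becomes $nSx\le nH(x,\|x\|,\lambda_n)+\frac32\lambda_ne$.

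Put $\tau_0=\max(1,\|x\|)$. In (4), use $F(x,\tau)\le F(x,\tau_0)$ for $\tau\ge\tau_0$, and $F(x,\tau)\le F(x,\tau_0)+2\|x\|e$ for $\|x\|\le\tau\le\tau_0$. For large $n$ this yields
$$Sx\le F(x,\tau_0)+\omega(s_n)\|x\|\Big(2\log\frac{\tau_0}{\|x\|}+6\Big)e.$$
Letting $n\to\infty$, we get $Sx\le F(x,\tau_0)\le f(x)$. Hence $S\in\partial_\le f(0)$. □

For Banach ranges of the kind used in [9], the result has the following topological form.

**Corollary 5.1.** *Let $Z$ be a Banach space ordered by a closed, normal cone with nonempty interior. The following are equivalent:*

1. *Every continuous sublinear operator from a Banach space into $Z$ has an ε-subgradient at $0$ for some $\varepsilon\in Z_+$.*
2. *Every convex function from a locally convex space into $Z\cup\{+\infty\}$ has a continuous subgradient at each interior point of its domain at which it is continuous.*
3. *$Z$ has the subgradient property.*

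*Within this class of spaces, these conditions are strictly weaker than chain completeness and strictly stronger than chain interpolation.*

**Proof.** Remark 1.1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is clear.

Assume 1, fix $e\in\operatorname{Int}Z_+$, and let $p:X\to Z$ be sublinear. Choose a Hamel basis with $p(\pm x_j)\le e$. For its $\ell_1$-norm,
$$\pm\big(p(x)-p(x')\big)\le\|x-x'\|e.$$
By normality $p$ is Lipschitz, so it extends to a continuous sublinear operator on the completion of $X$. An ε-subgradient $T$ of this extension at $0$ satisfies $nTx\le np(x)+\varepsilon$ for all $n$ and all $x\in X$. Thus $T\le p$ on $X$, and Theorem 5.1 gives 3.

The last assertion follows from Theorems 1.1, 2.1, 3.1 and 3.2. □

**Remark 5.1.** We do not know whether the order unit can be omitted from the implication $1\Rightarrow3$ of Theorem 5.1. Nor have we described the subgradient property itself by a condition on the order alone. Theorem 3.2 shows that interpolation between directed sets does not provide such a description.
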